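\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\W}{\boldsymbol W}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tp}{\tilde\pi}
\newcommand{\tm}{\tilde\mu}
\newcommand{\tq}{\tilde q}
\newcommand{\HH}{\mathbf H}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Mixing of Unadjusted Hamiltonian Monte Carlo under a\\ Poincar\'e Inequality, and the Critical Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the total variation mixing time of unadjusted Hamiltonian Monte Carlo (uHMC), assuming only that the potential has a bounded Hessian and that the target satisfies a Poincar\'e inequality. Neither Wasserstein contraction nor a third derivative is needed. Let $\kappa$ be the product of the Hessian bound and the Poincar\'e constant. For the usual choice of duration and normalized step sizes up to $(\kappa d)^{-1/4}$, apart from a logarithm, the chain has a unique invariant measure and converges to it at the optimal rate $1/\kappa$. Under a log-Sobolev inequality it mixes in $O(\kappa\log(\kappa d/\varepsilon))$ transitions from a cold start. The step size threshold is sharp up to logarithms: beyond it, there are smooth log-Sobolev targets whose mixing time is exponential in $\kappa h^4d$. When Wasserstein contraction is available, we also remove the third derivative from the mixing time bound of Bou-Rabee and Eberle, with no dimension-dependent restriction on the step size.
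\end{abstract}

\section{Introduction}

A Markov chain obtained by discretizing a dynamics in time usually has an invariant measure $\tm$ that differs from the target measure $\mu$ and is not known explicitly. This makes its mixing time hard to estimate. The geometric information at hand concerns $\mu$, whereas mixing is a statement about $\tm$. One would like to know when the isoperimetry of $\mu$ alone forces the discretized chain to mix quickly.

We study this question for unadjusted Hamiltonian Monte Carlo (uHMC). For a target $\mu\propto e^{-U}$ on $\R^d$, each transition draws a Gaussian velocity and runs the velocity Verlet integrator with step size $h$ for a duration $T$. We write $\tp$ for the transition kernel. Wasserstein contraction for HMC is known for strongly convex potentials \cite{MS,CV}, for potentials that are strongly convex at large distances \cite{BEZ}, and for weakly interacting mean-field models \cite{BS}. Bou-Rabee and Eberle \cite[Theorem 5]{BE} converted such results into total variation (TV) bounds. They showed that if $\W^1(\nu\tp^m,\tm)\le M_1e^{-cm}\W^1(\nu,\tm)$, then
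\begin{equation}\label{eq:BE}
\TV(\tm,\nu\tp^{m+1})\le \tfrac32\big(T^{-2}+27\,d\,L_H^2T^4\big)^{1/2}M_1\W^1(\tm,\nu)\,e^{-cm},\qquad L_H=\sup\|D^3U\|.
\end{equation}
Bou-Rabee, Mitra and Wibisono \cite{BMW} extended this approach to relative entropy and R\'enyi divergences, again from a Wasserstein hypothesis. For the OBABO scheme, which receives fresh noise at every integration step, Bou-Rabee, Cox and Schieven \cite{BCS} obtained Wasserstein to TV regularization without a third derivative.

Functional inequalities for $\mu$ have led to results of another kind. Exact HMC converges in entropy under a log-Sobolev inequality \cite{Mo}. For unadjusted schemes, the bounds of Camrud, Durmus, Monmarch\'e and Stoltz \cite{CDMS} and of Zhang, Altschuler and Chewi \cite{ZAC} use higher derivatives of $U$ and control a divergence from $\mu$ down to a level set by $h$. Such bounds do not give convergence of the chain at a fixed step size. For the unadjusted Langevin algorithm, Vempala and Wibisono \cite{VW} prove convergence to the biased limit by assuming a functional inequality for that limit itself. Altschuler and Talwar \cite{AT} determine its mixing time for convex potentials, and list both HMC and non-convex potentials as open directions.

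This paper removes both the Wasserstein hypothesis and the third derivative from \eqref{eq:BE}. Suppose that $\|D^2U\|\le L$, $LT^2\le1/6$, and that $\mu$ satisfies a Poincar\'e inequality with constant $C_\mu$. Put $K=C_\mu/T^2$. Theorem~\ref{thm:main} states that if
\[
K\,L^2h^4d\,\big(1+\log(T/h)\big)^2\le c_0
\]
for a universal constant $c_0$, then $\tm$ exists, is unique, and
\[
\TV(\tm,\nu\tp^m)\le\big(14K^{3/2}\,\mathsf w(\nu)+12\sqrt d\big)\,e^{-m/(16K)} .
\]
Here $\mathsf w(\nu)\le\|d\nu/d\mu\|_{L^2(\mu)}$, and $\mathsf w(\nu)$ is also finite for point masses. Under a log-Sobolev inequality, $\mathsf w(\nu)$ can be replaced by a first moment. The Poincar\'e inequality is implied by the hypotheses of \cite{BE} when these hold uniformly in $h$, and the rate $1/K$ has the optimal order for every target (Remark~\ref{rem:nec}).

The restriction on $h$ cannot be dropped. Theorem~\ref{thm:lower} gives smooth log-Sobolev targets with $L=1$ on which the discretization creates a trap, so that mixing takes $\exp(c_1C_\mu h^4d)$ transitions. Thus for $T$ of order one, the critical step size is $(C_\mu d)^{-1/4}$ up to logarithms. If Wasserstein contraction is assumed, no such restriction arises, and Theorem~\ref{thm:W} gives a version of \eqref{eq:BE} without $L_H$.

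The proofs rest on two estimates. The first replaces the one-shot coupling of \cite{BE}, whose Jacobian is the source of $L_H$. We show that $\tp$ contracts Fisher information up to an additive constant, and integrate along a heat flow to see that it erases the entropy stored at small scales (Lemma~\ref{lem:close}). The second says that $\mu\tp$ is dominated by $\mu$, up to a factor close to one, if test functions are replaced by Gaussian upper envelopes (Lemma~\ref{lem:env}). This multiplicative bound holds in the tails too, and takes the place of invariance in a spectral gap argument. Cancellations that give second-order accuracy \emph{at stationarity} under a Hessian bound alone were found for midpoint schemes by Chen, Chewi, Lu and Zhang \cite{CCLZ}, who build on work of Pedrotti and Whalley. We need such a cancellation under every tilted measure.

Several other tools are borrowed. The constant velocity shift comes from \cite{BEZ}, and our gradient bound is of the asymptotic strong Feller type of \cite{HM}. Adding a gradient term to the variance is analogous to the modified entropy of \cite{Mo,CDMS}. The use of Harnack inequalities and Hamilton--Jacobi equations for hypercontractivity follows \cite{Wa,BGL}, and our decomposition into scales uses the Gaussian observations that underlie stochastic localization \cite{El}.

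The results concern mixing only, and we make no claim about the bias $\TV(\mu,\tm)$. The step size threshold is shown to be sharp only up to logarithms, and only for $T$ of order $L^{-1/2}$.

\section{Main Results}

\subsection{Notation}

We write $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$, and $\W^p$ for the Euclidean $L^p$-Wasserstein distance. The standard Gaussian measure on $\R^d$ is $\gamma$, the variable $\xi$ has law $\gamma$, and $\nu(f)=\int f\,d\nu$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\HH=D^2U$. The space $C_b^1$ consists of bounded $C^1$ functions with bounded gradient. The letter $C$ without a subscript denotes a universal constant that may change from line to line.

\subsection{The uHMC chain}

Let $\mu(dx)\propto e^{-U(x)}dx$ be a probability measure. One Verlet step of size $s$ is
\[
\Psi_s=\mathsf B_s\circ\mathsf A_s\circ\mathsf B_s,\qquad \mathsf A_s(x,v)=(x+sv,v),\quad \mathsf B_s(x,v)=\big(x,v-\tfrac s2\nabla U(x)\big).
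\]
For $N\in\mathbb N$ and $T=Nh$, let $\tq(x,v)$ be the position component of $\Psi_h^N(x,v)$. The uHMC kernel is $\tp f(x)=E[f(\tq(x,\xi))]$. Given an invariant probability measure $\tm$ of $\tp$, set
\[
\tmix(\varepsilon,\nu)=\inf\{m\ge0:\TV(\tm,\nu\tp^m)\le\varepsilon\},\qquad \varepsilon\in(0,1).
\]

\subsection{Assumptions}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
$U\in C^2(\R^d)$, $\sup\|\HH\|\le L$, and $LT^2\le1/6$.
\end{assumption}

Each upper bound uses one further hypothesis from this list.
\begin{itemize}
\item[(P)] $\Var_\mu(f)\le C_\mu\,\mu(|\nabla f|^2)$ for all $f\in C_b^1$.
\item[(LS)] $\Ent_\mu(f^2)\le2C_\mu\,\mu(|\nabla f|^2)$ for all $f\in C_b^1$.
\item[(W)] There are an invariant probability measure $\tm$ and $M_1,c>0$ such that $\W^1(\nu\tp^m,\tm)\le M_1e^{-cm}\W^1(\nu,\tm)$ for all $m\in\mathbb N$ and all $\nu$.
\end{itemize}
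Hypothesis (W) is (A5) of \cite{BE}. Recall that (LS) implies (P), and that (P) implies that $\mu$ has all moments \cite{BaGL}. Under (P) we set $K=C_\mu/T^2$. Integration by parts gives $1=\Cov_\mu(x_1,\partial_1U)^2\le C_\mu L$, so that $K\ge6$.

\subsection{TV convergence bounds}

For an initial law $\nu$, define
\begin{gather*}
\mathsf m(y)=\int e^{-5|x-y|^2/T^2}\mu(dx),\qquad
\mathsf w(\nu)=\min\Big\{\Big\|\frac{d\nu}{d\mu}\Big\|_{L^2(\mu)},\ \nu(\mathsf m^{-1/2})\Big\},\\
R(\nu)=\frac1T\iint|x-y|\,\mu(dx)\,\nu(dy).
\end{gather*}
The $L^2$ norm is infinite if $\nu$ has no density.

\begin{thm}\label{thm:main}
There is a universal constant $c_0>0$ with the following property. Suppose that (P) holds and that
\begin{equation}\label{eq:step}
K\,L^2h^4d\,(1+\log N)^2\le c_0 .
\end{equation}
Then $\tp$ has a unique invariant probability measure $\tm$, and for all $m\ge0$ and all $\nu$,
\begin{equation}\label{eq:P}
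\TV(\tm,\nu\tp^m)\le\big(14K^{3/2}\,\mathsf w(\nu)+12\sqrt d\big)\,e^{-m/(16K)} .
\end{equation}
If (LS) holds with the same constant $C_\mu$, then also
\begin{equation}\label{eq:LS}
\TV(\tm,\nu\tp^m)\le\big(43K^{3/2}+13\sqrt d\big)\big(1+5R(\nu)\big)\,e^{-m/(18K)} .
\end{equation}
\end{thm}

\begin{proof}
Existence, uniqueness and \eqref{eq:P} are contained in Lemma~\ref{lem:dom} below. Under (LS), Lemmas~\ref{lem:dom} and~\ref{lem:hyper} give, for all $m\ge0$,
\[
\TV(\tm,\delta_y\tp^m)\le(42K^{3/2}+12\sqrt d)\,e^{-(m-n_y)/(16K)},\qquad n_y=\big\lceil9K\log\big(1+20R(\delta_y)^2\big)\big\rceil.
\]
The left side is at most one, so we may raise the right side to the power $8/9$. This gives \eqref{eq:LS} for $\nu=\delta_y$. Integrating over $y$ gives the general case.
\end{proof}

\begin{cor}[Mixing times]
Assume \eqref{eq:step}. Under (P),
\[
\tmix(\varepsilon,\nu)\le1+16K\log\frac{14K^{3/2}\mathsf w(\nu)+12\sqrt d}{\varepsilon},
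\]
and under (LS),
\[
\tmix(\varepsilon,\nu)\le1+18K\log\frac{(43K^{3/2}+13\sqrt d)(1+5R(\nu))}{\varepsilon}.
\]
\end{cor}

For bounded $K$, the mixing time is therefore logarithmic in $d$ from a warm start under (P), and from any start with polynomially bounded $R(\nu)$ under (LS). In that regime \eqref{eq:step} costs little. Already for $U(x)=|x|^2/2$ one has $\tm=\mathcal N(0,(1-h^2/4)^{-1}I_d)$, which is close to $\mu$ in TV only if $h^4d$ is small.

\begin{rem}[Necessity of (P) and optimality of the rate]\label{rem:nec}
Fix $T$ and let $N\to\infty$. Suppose, as in the examples of \cite{BE}, that $\mu$ has a first moment, that (W) holds with constants independent of $h$, and that $\W^1(\mu,\tm)\to0$. In the limit, the exact HMC kernel $\pi$ satisfies $\Cov_\mu(f,\pi^mf)=O(e^{-cm})$ for $f\in C_b^1$. Since $\pi$ is self-adjoint, the spectral measure of $f-\mu(f)$ lies in $[-e^{-c},e^{-c}]$. Along the stationary Hamiltonian flow $q_t$ this gives
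\[
(1-e^{-c})\Var_\mu(f)\le\tfrac12E\big[(f(q_T)-f(q_0))^2\big]\le\tfrac12T^2\mu(|\nabla f|^2).
\]
So (P) holds with $K\le(1+1/c)/2$. The same conclusion follows from any bound of the form \eqref{eq:P} with rate $c$ and constants independent of $h$. Hence, for every target, the rate in \eqref{eq:P} is optimal up to a universal factor among such bounds.
\end{rem}

The next result shows that \eqref{eq:step} is needed, even under all the smoothness assumptions of \cite{BE}. It is proved in Section~\ref{sec:lower}.

\begin{thm}\label{thm:lower}
There is a universal constant $c_1>0$ with the following property. Suppose that
\[
\kappa\ge1/c_1,\qquad \kappa h^2\le c_1,\qquad \kappa h^4d\ge1/c_1 .
\]
Then there are a smooth radial potential $U$ on $\R^d$ and points $x,y$ of norm at most $\sqrt d/c_1$ such that:
\begin{itemize}
\item[(i)] $U$ has global minimum $U(0)=0$, $\sup\|D^kU\|\le1$ for $k=2,3,4$, and (LS) holds with $C_\mu=\kappa$;
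\item[(ii)] for every $T\in h\mathbb N$ with $T^2\le1/6$, and all $m\le\exp(c_1\kappa h^4d)$, we have $\TV(\delta_x\tp^m,\delta_y\tp^m)\ge3/4$.
\end{itemize}
\end{thm}

For $L=1$ and $T$ of order one, the two theorems locate the transition. All targets satisfying (LS) with constant $\kappa$ mix quickly when $\kappa h^4d\log^2(1/h)$ is small. Some of them need superpolynomially many transitions when $\kappa h^4d=\log^2d$. For large $d$, this choice of $h$ is admissible in Theorem~\ref{thm:lower} throughout the range $1/c_1\le\kappa\le c_1^2d/\log^2d$.

Under (W), condition \eqref{eq:step} is not required.

\begin{thm}\label{thm:W}
Suppose that (W) holds. For all $m\ge1$, $n\ge0$ and all $\nu$,
\[
\TV(\tm,\nu\tp^{m+3n+1})\le T^{-1}M_1\W^1(\tm,\nu)\,e^{-cm}+4\sqrt d\;3^{-n}.
\]
In particular,
\[
\tmix(\varepsilon,\nu)\le5+\frac1c\log_+\frac{2M_1\W^1(\tm,\nu)}{T\varepsilon}+3\log\frac{8\sqrt d}{\varepsilon}.
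\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:reg} to $\tm$ and $\nu\tp^m$. Then choose $m$ and $n$ so that each term is at most $\varepsilon/2$.
\end{proof}

Compared with \cite[Corollary 6]{BE}, the contribution of order $c^{-1}\log(1+dL_H^2T^6)$ is replaced by an additive term that involves neither $L_H$ nor $c$.

\subsection{Examples}

\subsubsection{Log-concave targets}
Every log-concave $\mu$ satisfies (P) with $C_\mu\le C\|\Cov(\mu)\|\log(2d)$ \cite{Kl}. Theorem~\ref{thm:main} therefore covers all convex potentials with bounded Hessian, and their bounded perturbations with bounded Hessian. This includes potentials with bounded gradient, such as $\sum_i(1+x_i^2)^{1/2}$. For these (W) fails, because the mean displacement in $m$ transitions is bounded uniformly in the starting point.

\subsubsection{Mean-field models}
Let $U(x)=\sum_iV(x^i)+n^{-1}\sum_{i\ne j}W(x^i-x^j)$ for $n$ particles in a fixed dimension, where $V$ and $W$ have bounded Hessians. Then $L$ is bounded uniformly in $n$. Suppose that (LS) holds uniformly in $n$; see \cite{GLWZ} for sufficient conditions. For fixed $T$ and $h$ below a constant times $n^{-1/4}(\log n)^{-1/2}$, the mixing time is $O(\log(n/\varepsilon))$ whenever $R(\nu)$ is polynomial in $n$. No further smallness of the interaction is needed.

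\section{Key Ingredients of the Proofs}\label{sec:key}

Replacing $U$ by $U(T\,\cdot)$ and $(T,h)$ by $(1,1/N)$ rescales the chain by $1/T$. It turns $L$ into $LT^2$ and $C_\mu$ into $K$, and leaves \eqref{eq:step} unchanged. In this section and in Section~\ref{sec:disc} we therefore assume that
\[
T=1,\qquad h=1/N,\qquad L\le1/6 .
\]
Put $\theta=1/11$. Lemma~\ref{lem:apriori} gives
\begin{equation}\label{eq:lin}
\|D_x\tq\|\le12\theta,\qquad\|D_v\tq-I_d\|\le\theta,\qquad\|D_x\tq-D_v\tq\|\le\theta .
\end{equation}
In particular,
\begin{equation}\label{eq:shift}
|\tq(x+z,v-z)-\tq(x,v)|\le\theta|z| .
\end{equation}

\subsection{Regularization without a third derivative}

For a probability density $\rho$, let $\mathcal S(\rho)=-\int\rho\log\rho$ and $\mathcal I(\rho)=\int|\nabla\rho|^2/\rho$, and let $\rho^t=\rho*\mathcal N(0,tI_d)$. We use the following standard facts for laws with finite second moments \cite[Chapters 20, 23, 24]{Vi}. The HWI inequality for Lebesgue measure gives, when both Fisher informations are finite,
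\begin{equation}\label{eq:HWI}
|\mathcal S(\rho)-\mathcal S(\rho')|\le\W^2(\rho,\rho')\max\{\mathcal I(\rho),\mathcal I(\rho')\}^{1/2}.
\end{equation}
Along the heat flow, $\mathcal I(\rho^t)$ is continuous in $t>0$, and
\begin{equation}\label{eq:heat}
\mathcal I(\rho^t)\le\frac dt,\qquad\frac{d}{dt}\mathcal S(\rho^t)=\frac12\mathcal I(\rho^t),\qquad\W^2(\rho^s,\rho^t)\le\frac12\int_s^t\mathcal I(\rho^r)^{1/2}dr .
\end{equation}

\begin{lem}\label{lem:close}
If $|x-y|\le\theta^{2n}$, then $\TV(\delta_x\tp^{n+1},\delta_y\tp^{n+1})\le4\sqrt d\,3^{-n}$.
\end{lem}

\begin{proof}
\emph{Fisher information.} Let $\mathcal I(\rho)<\infty$, let $(X,\xi)\sim\rho\otimes\gamma$, and put $(X',V')=\Psi_h^N(X,\xi)$. Verlet preserves volume, so $(X',V')$ has density $F=(\rho\otimes\gamma)\circ\Psi_h^{-N}$. Integrating by parts against a function of the position alone shows that
\[
\nabla\log(\rho\tp)(X')=E\big[(\nabla_x+\nabla_v)\log F(X',V')\,\big|\,X'\big].
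\]
The map $\Psi_h^{-N}$ is $\Psi_h^N$ conjugated by the velocity flip. By Lemma~\ref{lem:apriori}, its derivative in the direction $(e,e)$ has position component at most $\theta|e|$ and velocity component at most $13\theta|e|$. Hence $\mathcal I(\rho\tp)^{1/2}\le\theta\,\mathcal I(\rho)^{1/2}+13\theta\sqrt d$, and by iteration
\begin{equation}\label{eq:fisher}
\mathcal I(\rho\tp^n)^{1/2}\le\theta^n\mathcal I(\rho)^{1/2}+1.3\sqrt d .
\end{equation}

\emph{Entropy.} Put $t=\theta^{2n}$. Let $\rho$ be any of $\rho_0=\delta_x\tp$, $\rho_1=\delta_y\tp$ and $\bar\rho=(\rho_0+\rho_1)/2$. By \eqref{eq:lin}, $v\mapsto\tq(x,v)$ is a diffeomorphism with Jacobian at least $(10/11)^d$, and likewise at $y$. Using concavity for $\bar\rho$, we get $\mathcal S(\rho)\ge\mathcal S(\gamma)-d\log1.1$. The second moment of $\rho^t$ about $\tq(x,0)$ is at most $(12\theta)^2E(1+|\xi|)^2+d\le6d$. Thus $\mathcal S(\rho^t)\le\mathcal S(\gamma)+\frac d2\log6$, and $\mathcal S(\rho^t)-\mathcal S(\rho)\le d$.

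The kernel $\tp^n$ increases $\W^2$ by a factor of at most $(12\theta)^n$. Let $0<s<t$ and apply \eqref{eq:HWI} along fine partitions of the curve $r\mapsto\rho^r\tp^n$. By \eqref{eq:heat} and \eqref{eq:fisher},
\begin{align*}
|\mathcal S(\rho^t\tp^n)-\mathcal S(\rho^s\tp^n)|
&\le\frac{(12\theta)^n}2\int_s^t\mathcal I(\rho^r)^{1/2}\big(\theta^n\mathcal I(\rho^r)^{1/2}+1.3\sqrt d\big)\,dr\\
&\le(12\theta)^n\big(\theta^nd+1.3\,d\sqrt t\big)\le2.3\,d\,10^{-n}.
\end{align*}

\emph{Total variation.} Consider the Jensen--Shannon divergence
\[
\mathcal J(s)=\mathcal S(\bar\rho^s\tp^n)-\tfrac12\mathcal S(\rho_0^s\tp^n)-\tfrac12\mathcal S(\rho_1^s\tp^n).
\]
The Jensen--Shannon divergence of two laws lies between $\TV^2/2$ and $\TV$. Therefore
\[
\mathcal J(t)\le\TV(\rho_0^t,\rho_1^t)\le\frac{\W^1(\rho_0,\rho_1)}{\sqrt{2\pi t}}\le\frac{\theta^n}2,
\]
and
\[
\TV(\rho_0^s\tp^n,\rho_1^s\tp^n)^2\le2\mathcal J(s)\le\theta^n+9.2\,d\,10^{-n}\le16\,d\,9^{-n}.
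\]
Finally, $\rho_i^s\to\rho_i$ in $L^1$ as $s\downarrow0$.
\end{proof}

\begin{lem}\label{lem:reg}
For all $n\ge0$ and all laws $\nu,\nu'$,
\[
\TV(\nu\tp^{3n+1},\nu'\tp^{3n+1})\le\W^1(\nu,\nu')+4\sqrt d\,3^{-n}.
\]
\end{lem}

\begin{proof}
Let $\Delta_k(r)=\sup_{|x-y|\le r}\TV(\delta_x\tp^k,\delta_y\tp^k)$. The laws of $\xi$ and $\xi-z$ are within $|z|/\sqrt{2\pi}$ in TV. Hence \eqref{eq:shift} gives $\Delta_{k+1}(r)\le r/\sqrt{2\pi}+\Delta_k(\theta r)$. Iterating $2n$ times and using Lemma~\ref{lem:close}, we obtain $\Delta_{3n+1}(r)\le r+4\sqrt d\,3^{-n}$ for $r\le1$. For $r>1$ this is trivial. Integrate over a coupling of $\nu$ and $\nu'$.
\end{proof}

\subsection{Gaussian envelopes and a spectral gap}

For a bounded function $u\ge0$ and $\lambda>0$, define the envelope
\[
\mathsf M_\lambda u(x)=\sup_y\,u(y)\,e^{-\lambda|x-y|^2}.
\]
It is bounded and Lipschitz, dominates $u$, and decreases in $\lambda$. Moreover $\mathsf M_\lambda\mathsf M_{\lambda'}=\mathsf M_{\lambda\lambda'/(\lambda+\lambda')}$. We write $\mathsf M_\lambda u^p$ for $\mathsf M_\lambda(u^p)$. The next lemma, proved in Section~\ref{sec:disc}, is the only place where the accuracy of the integrator enters.

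\begin{lem}\label{lem:env}
Suppose that $\mu$ has finite second moment, and put $\eta=Lh^2\sqrt d\,(1+\log N)$. If $\eta$ is below a universal constant, then for all bounded Borel $u\ge0$,
\begin{equation}\label{eq:env}
\mu(\tp u)\le e^{\omega}\,\mu(\mathsf M_{100}u),\qquad\omega=C\eta^2 .
\end{equation}
\end{lem}

For the rest of this section assume (P) and \eqref{eq:step}, which reads $K\eta^2\le c_0$. Since $K\ge6$, we can fix $c_0$ so that \eqref{eq:env} holds with $\omega\le1/(10K)$. For $f\in C_b^1$ set
\[
\mathcal G(f)=\mu\big(\mathsf M_4|\nabla f|^2\big),\qquad\mathcal L(f)=\Var_\mu(f)+\tfrac12\mathcal G(f).
\]
If $|x-y|=r$, then $|f(y)|\le|f(x)|+re^{2r^2}(\mathsf M_4|\nabla f|^2(x))^{1/2}$. By Cauchy--Schwarz and $1+\lambda r^2\le e^{\lambda r^2}$, it follows that
\begin{equation}\label{eq:Mf}
\mathsf M_{4+\lambda}f^2\le f^2+\lambda^{-1}\mathsf M_4|\nabla f|^2 .
\end{equation}

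\begin{lem}\label{lem:gap}
For $f\in C_b^1$ we have $\tp f\in C_b^1$ and $\mathcal L(\tp f)\le e^{-1/(4K)}\mathcal L(f)$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:lin}. Fix $x,y$ and put
\begin{equation}\label{eq:Z}
z=y-x,\quad r=|z|,\quad q=\tq(x,\xi),\quad q'=\tq(y,\xi-z),\quad Z=e^{z\cdot\xi-r^2/2}.
\end{equation}
Then $|q'-q|\le\theta r$, and $E[\phi(\xi)]=E[\phi(\xi-z)Z]$ for integrable $\phi$. Let $e$ be a unit vector. Write $D_x\tq=(D_x\tq-D_v\tq)+D_v\tq$ and integrate the second part by parts in $\xi$. This gives
\begin{align*}
e\cdot\nabla\tp f(y)&\le\theta E\big[|\nabla f|(\tq(y,\xi))\big]+E\big[(e\cdot\xi)\big(f(\tq(y,\xi))-\tp f(x)\big)\big]\\
&=\theta E\big[|\nabla f|(q')Z\big]+E\big[\big(e\cdot(\xi-z)\big)Z\big(f(q')-\tp f(x)\big)\big].
\end{align*}
We have $E[Z^2]=e^{r^2}$ and $E[(e\cdot(\xi-z))^2Z^2]\le(1+r^2)e^{r^2}\le e^{2r^2}$. Let $G=\mathsf M_6|\nabla f|^2$ and $\Gamma=\tp(f^2)-(\tp f)^2$. On the segment from $q$ to $q'$ we have $|\nabla f|\le e^{r^2/2}G(q)^{1/2}$, because $3\theta^2\le1/2$. By Cauchy--Schwarz,
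\begin{align*}
|\nabla\tp f(y)|&\le e^{r^2}\Gamma(x)^{1/2}+\theta\big(e^{r^2}+re^{3r^2/2}\big)(\tp G(x))^{1/2}\\
&\le e^{2r^2}\big(\Gamma(x)^{1/2}+2\theta(\tp G(x))^{1/2}\big).
\end{align*}
Thus $\mathsf M_4|\nabla\tp f|^2\le2\Gamma+8\theta^2\tp G$. Since $\mathsf M_{100}\mathsf M_6\le\mathsf M_4$, the bound \eqref{eq:env} yields
\[
\tfrac12\mathcal G(\tp f)\le\mu(\Gamma)+4\theta^2e^\omega\mathcal G(f).
\]
We may assume that $\mu(f)=0$. By \eqref{eq:env} and \eqref{eq:Mf},
\[
\Var_\mu(\tp f)+\mu(\Gamma)\le\mu(\tp(f^2))\le e^\omega\big(\Var_\mu(f)+\mathcal G(f)/96\big).
\]
Add the last two bounds and use $4\theta^2+1/96\le1/20$. This gives $\mathcal L(\tp f)\le e^\omega(\mathcal L(f)-0.45\,\mathcal G(f))$. By (P), $\mathcal L(f)\le(K+\frac12)\mathcal G(f)\le\frac{13}{12}K\mathcal G(f)$. Hence $\mathcal L(\tp f)\le e^{\omega-0.4/K}\mathcal L(f)$.
\end{proof}

Call a law $\nu$ \emph{$w$-dominated} if $\nu(u)\le w\,\mu(\mathsf M_5u^2)^{1/2}$ for all bounded Borel $u\ge0$. Necessarily $w\ge1$. By the definition of the envelope,
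\begin{equation}\label{eq:point}
u(y)^p\,\mathsf m(y)\le\mu(\mathsf M_5u^p).
\end{equation}
This bound with $p=2$, together with Cauchy--Schwarz, shows that $\nu$ is $\mathsf w(\nu)$-dominated.

\begin{lem}\label{lem:dom}
The kernel $\tp$ has a unique invariant probability measure $\tm$. If $\nu$ is $w$-dominated, then for all $m\ge0$,
\[
\TV(\tm,\nu\tp^m)\le(14K^{3/2}w+12\sqrt d)\,e^{-m/(16K)}.
\]
\end{lem}

\begin{proof}
Let $f\in C_b^1$ with $|\nabla f|\le1$, so that $\mathcal L(f)\le K+1/2$. Use domination with $u=|\tp^kf-\mu(\tp^kf)|$, then \eqref{eq:Mf} with $\lambda=1$, and then Lemma~\ref{lem:gap}. We obtain
\[
|\nu\tp^k(f)-\mu\tp^k(f)|\le w\big(2\mathcal L(\tp^kf)\big)^{1/2}\le\tfrac32w\sqrt K\,e^{-k/(8K)} .
\]
For $w<\infty$, the case $k=0$ shows that $\nu$ has a first moment. By duality, the right side bounds $\W^1(\nu\tp^k,\mu\tp^k)$.

By \eqref{eq:env}, $\mu\tp$ is $e^{\omega/2}$-dominated, and $e^{\omega/2}\le1.01$. So $(\mu\tp^k)$ is a Cauchy sequence in $\W^1$. Its limit $\tm$ is invariant, because $\tp$ is $\W^1$-continuous. Summing the geometric series gives
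\[
\W^1(\tm,\nu\tp^k)\le\tfrac32\sqrt K\big(w+1.01(8K+1)\big)e^{-k/(8K)}\le13K^{3/2}w\,e^{-k/(8K)} .
\]
For $m\ge1$, apply Lemma~\ref{lem:reg} with $n=\lfloor m/6\rfloor$ and $k=m-3n-1\ge m/2-1$. Since $3^{-n}\le3e^{-m/(16K)}$, the stated bound follows. It is trivial for $m=0$. In particular $\delta_y\tp^m\to\tm$ in TV for every $y$, which gives uniqueness.
\end{proof}

\subsection{Hypercontractivity}

\begin{lem}\label{lem:hyper}
Assume (LS). If $n\ge9K\log(1+20R(\delta_y)^2)$, then $\delta_y\tp^n$ is $3$-dominated.
\end{lem}

\begin{proof}
By \cite[Theorem 2.1]{BGL}, (LS) implies $\|e^{Q_t^-\phi}\|_{L^{1+t/K}(\mu)}\le\mu(e^\phi)$ for bounded $\phi$, where $Q_t^-\phi(x)=\inf_y\{\phi(y)+|x-y|^2/(2t)\}$. Take $t=1/8$ and $\phi=\log\mathsf M_4u$, so that $Q_t^-\phi\ge\log u$. With $\varrho=1+1/(8K)$ we get
\begin{equation}\label{eq:BGL}
\|u\|_{L^\varrho(\mu)}\le\mu(\mathsf M_4u).
\end{equation}
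This holds for every bounded Borel $u\ge0$, by adding a positive constant and letting it tend to zero.

Let $p\ge2$. In the notation \eqref{eq:Z}, H\"older's inequality and $100\theta^2\le1$ give
\[
(\tp u(y))^p=E[u(q')Z]^p\le e^{r^2}E[u(q')^p]\le e^{2r^2}E[\mathsf M_{100}u^p(q)].
\]
In other words, $\mathsf M_2(\tp u)^p\le\tp\,\mathsf M_{100}u^p$. Use $5/\varrho\ge4$, then \eqref{eq:BGL} with $\mathsf M_4\mathsf M_4=\mathsf M_2$, and finally \eqref{eq:env}:
\[
\mu\big(\mathsf M_5(\tp u)^{\varrho p}\big)^{1/\varrho}\le\big\|\mathsf M_4(\tp u)^p\big\|_{L^\varrho(\mu)}\le\mu\big(\mathsf M_2(\tp u)^p\big)\le e^\omega\mu(\mathsf M_5u^p).
\]
Iterate with $p_k=2\varrho^k$. Since $\omega\sum_k1/p_k=\omega(8K+1)/2\le1/2$, the bound \eqref{eq:point} gives
\[
\tp^nu(y)\le\mathsf m(y)^{-1/p_n}\,e^{1/2}\,\mu(\mathsf M_5u^2)^{1/2}.
\]
Let $R=R(\delta_y)$. By Markov's inequality, $\mathsf m(y)\ge\frac12e^{-20R^2}$. Also $p_n\ge2e^{n/(9K)}\ge2(1+20R^2)$. So the prefactor is at most $e<3$.
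\end{proof}

\section{A Priori Estimates}

\subsection{Derivatives of the Verlet flow}

In this subsection $T$ is again general.

\begin{lem}\label{lem:apriori}
Let $(q_k,v_k)=\Psi_h^k(x,v)$, and let $(\delta q_k,\delta v_k)$ be its derivative in the direction $(a,b)$. Put $A=\max\{|a|,|a+Tb|\}$. Then
\[
\max_{k\le N}|\delta q_k|\le\tfrac{12}{11}A,\qquad|\delta q_N-a-Tb|\le\tfrac6{11}LT^2A,\qquad|\delta v_N-b|\le\tfrac{12}{11}LTA .
\]
If $U\in C^3$, then also $\|D_v^2\tq(x,v)\|\le T^4\max_{k\le N}\|D^3U(q_k)\|$.
\end{lem}

\begin{proof}
Let $t_k=kh$, $w_0=w_N=h/2$, and $w_j=h$ otherwise. By induction,
\[
q_k=x+t_kv-\sum_{j<k}w_j(t_k-t_j)\nabla U(q_j),\qquad v_N=v-\sum_{j\le N}w_j\nabla U(q_j).
\]
The weights in the two sums add up to $t_k^2/2$ and $T$. Differentiating once gives $\max|\delta q_k|\le A+\frac1{12}\max|\delta q_k|$, and the three bounds follow. Differentiating twice in $v$ gives
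\[
\max_k\|D_v^2q_k\|\le\tfrac1{12}\max_k\|D_v^2q_k\|+\tfrac12T^2\big(\tfrac{12}{11}T\big)^2\max_k\|D^3U(q_k)\|,
\]
which implies the last claim.
\end{proof}

\subsection{Gaussian divergences}

We use two consequences of the Gaussian log-Sobolev inequality. Combined with the variational formula for entropy, it gives
\begin{equation}\label{eq:DV}
\gamma(f^2\phi)\le2\gamma(|\nabla f|^2)+\gamma(f^2)\log\gamma(e^\phi).
\end{equation}
By Herbst's argument \cite{AMS}, every $1$-Lipschitz $F$ satisfies
\begin{equation}\label{eq:AMS}
\log\gamma(e^{tF^2})\le\frac t{1-2t}\,\gamma(F^2),\qquad0\le t<1/2 .
\end{equation}
Part (i) of the next lemma rests on the determinant estimate that also underlies \cite[Lemma 15]{BE}.

\begin{lem}\label{lem:gauss}
Let $0<b\le a$, and let $G\in C^1(\R^d;\R^d)$ satisfy
\[
\|DG\|\le a,\qquad\|DG(v)\|_F^2\le b^2(d+|v|^2),\qquad|\gamma(G)|^2\le b^2d .
\]
Put $\psi(v)=v\cdot G(v)-\operatorname{div}G(v)$, $\sigma^2=10b^2d$ and $\Lambda=1/(8a)$. Then:
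\begin{itemize}
\item[(i)] $\log\gamma(e^{\lambda\psi})\le\lambda^2\sigma^2$ for $|\lambda|\le\Lambda$;
\item[(ii)] $\log\gamma\big(\exp\min\{\alpha^2\psi^2,\Lambda|\psi|/4\}\big)\le C\alpha^2\sigma^2$ whenever $\alpha^2\sigma^2\le1/8$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The map $v\mapsto v-2\lambda G(v)$ is a diffeomorphism. The power series of the logarithm shows that $\log\det(I_d+B)\ge\operatorname{tr}B-\|B\|_F^2$ for $\|B\|\le1/2$. A change of variables therefore gives
\[
1\ge\gamma\big(\exp(2\lambda\psi-2\lambda^2|G|^2-4\lambda^2\|DG\|_F^2)\big).
\]
Two applications of Cauchy--Schwarz yield
\[
\gamma(e^{\lambda\psi})\le\gamma\big(e^{4\lambda^2|G|^2}\big)^{1/4}\,\gamma\big(e^{8\lambda^2b^2(d+|v|^2)}\big)^{1/4}.
\]
The Gaussian Poincar\'e inequality gives $\gamma(|G|^2)\le3b^2d$. Apply \eqref{eq:AMS} to $|G|/a$ and to $(d+|v|^2)^{1/2}$, in both cases with $t\le1/8$. The logarithm of the right side is then at most $\frac{28}3\lambda^2b^2d$.

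(ii) For $y\ge0$ let $\phi(y)=\min\{\alpha^2y^2,\Lambda y/4\}$ and $k(y)=\min\{y^2/(8\sigma^2),\Lambda y/4\}$. Then $\phi\le k$ and $\phi'(y)\le2\alpha^2y$. By (i), $\gamma(|\psi|>y)\le2e^{-2k(y)}$. Hence
\[
\gamma(e^{\phi(|\psi|)})-1\le4\alpha^2\int_0^\infty ye^{-k(y)}dy\le C\alpha^2(\sigma^2+\Lambda^{-2}).
\]
This suffices if $\Lambda\sigma\ge1$. Otherwise use
\[
e^{\phi(y)}-1\le\alpha^2y^2e^{\Lambda y/4}\le C\alpha^2\Lambda^{-2}(\cosh\Lambda y-1)
\]
together with $\gamma(\cosh\Lambda\psi)-1\le e^{\Lambda^2\sigma^2}-1\le2\Lambda^2\sigma^2$.
\end{proof}

\section{Discretization Error Bounds}\label{sec:disc}

This section proves Lemma~\ref{lem:env}, in the normalization of Section~\ref{sec:key}. Let $H(x,v)=U(x)+|v|^2/2$ and $\Pi=\mu\otimes\gamma$. For functions on $\R^{2d}$, write $\|f\|_2^2=\Pi(f^2)$ and $\mathcal E(f)=\Pi(|\nabla f|^2)$. Put $\eta_0=Lh^2\sqrt d$ and $\beta=10^{-5}$.

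\subsection{The generator of a Verlet step}

For $0\le s\le h$ let $\mathcal X_s=(D\Psi_s)^{-1}\partial_s\Psi_s$, so that
\[
\partial_s(\phi\circ\Psi_s)=\mathcal X_s\cdot\nabla(\phi\circ\Psi_s).
\]
The maps $\mathsf B_s$ and $\mathsf A_s$ are the Hamiltonian flows of $U/2$ and $|v|^2/2$. Symplectic maps pull Hamiltonian fields back to Hamiltonian fields. By the chain rule, $\mathcal X_s=(\nabla_vH_s,-\nabla_xH_s)$, where
\[
H_s=\tfrac12U(x)+\tfrac12\big|v-\tfrac s2\nabla U(x)\big|^2+\tfrac12U(x_s),\qquad x_s=x+sv-\tfrac{s^2}2\nabla U(x).
\]
With $\Delta_s=\nabla U(x_s)-\nabla U(x)$, differentiation gives
\begin{equation}\label{eq:X}
\mathcal X_s=(v,-\nabla U(x))-(0,g)+\mathcal R,
\end{equation}
where
\begin{align*}
g(x,v)&=\tfrac12\big(\nabla U(x+sv)-\nabla U(x)-s\HH(x)v\big),\\
\mathcal R(x,v)&=\Big(\tfrac s2\Delta_s,\ \tfrac12\big(\nabla U(x+sv)-\nabla U(x_s)\big)+\tfrac{s^2}4\HH(x)\Delta_s\Big).
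\end{align*}
Since $|\Delta_s|\le Ls(|v|+|\nabla U(x)|/2)$, we have
\begin{equation}\label{eq:R}
|\mathcal R|\le Lh^2\big(|v|+|\nabla U(x)|\big).
\end{equation}
The field $g$ is only of first order pointwise, with $|g|\le Lh|v|$. The next lemma shows that it acts as a second-order term in a quadratic form.

\subsection{A form bound}

\begin{lem}\label{lem:form}
Suppose that $\eta$ is below a universal constant. For $0\le s\le h$ and every bounded Lipschitz $f\ge0$ on $\R^{2d}$,
\[
\Pi\big(\mathcal X_s\cdot\nabla(f^2)\big)\le\beta\,\mathcal E(f)+C\eta^2\|f\|_2^2 .
\]
\end{lem}

\begin{proof}
The first field in \eqref{eq:X} contributes zero, by integration by parts. Another integration by parts gives $\Pi(|\nabla H|^2f^2)=\Pi(f^2\Delta H)+2\Pi(f\nabla f\cdot\nabla H)$. As $\Delta H\le2d$, it follows that $\|f\nabla H\|_2\le2\mathcal E(f)^{1/2}+\sqrt{2d}\,\|f\|_2$. By \eqref{eq:R}, the contribution of $\mathcal R$ is therefore at most
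\[
6Lh^2\mathcal E(f)+4\eta_0\,\mathcal E(f)^{1/2}\|f\|_2\le\tfrac\beta2\mathcal E(f)+C\eta_0^2\|f\|_2^2 .
\]
The contribution of $g$ is $-\Pi(f^2\psi)$, where $\psi=v\cdot g-\operatorname{div}_vg$. We estimate it one scale at a time.

\emph{Step 1: decomposition into scales.} Let $J=1+\lceil2\log_2N\rceil$ and $t_j=2^{j-J}$ for $0\le j\le J$. Then $h^2/4<t_0\le h^2$ and $t_J=1$. Let $X\sim\mu$, $\xi\sim\gamma$ and a Brownian motion $B$ be independent. Put $Y_0=X$ and $Y_j=X+B_{t_j}$ for $j\ge1$, and define
\[
g_j(v)=E[g(X,v)\mid Y_j],\qquad\psi_j(v)=v\cdot g_j(v)-\operatorname{div}g_j(v)=E[\psi(X,v)\mid Y_j].
\]
We claim that, for every value of $Y_j$, the field $g_j$ satisfies the hypotheses of Lemma~\ref{lem:gauss} with
\begin{equation}\label{eq:ab}
a=2Lh,\qquad b=Lh^2/\sqrt{t_j}.
\end{equation}
Since $D_vg=\frac s2(\HH(x+sv)-\HH(x))$, we have $\|Dg_j\|\le Lh$. For $j=0$ the claim follows from this, from $|g|\le Lh|v|$, and from $b\ge Lh$.

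Let $j\ge1$. Given $Y_j=y$, the variable $X$ has density proportional to $e^{-V}$, where $V(x)=U(x)+|x-y|^2/(2t_j)$ and
\begin{equation}\label{eq:post}
\frac5{6t_j}I_d\preceq D^2V\preceq\frac7{6t_j}I_d .
\end{equation}
Write $E_y$ for this conditional expectation and let $\zeta=\nabla V(X)$. Then $E_y[\zeta\zeta^{\mathsf T}]=E_y[D^2V]\preceq\frac7{6t_j}I_d$. The key observation is that
\[
D_vg=D_xF,\qquad F(x,v)=\tfrac s2\big(\nabla U(x+sv)-\nabla U(x)\big),\qquad|F|\le\tfrac12Lh^2|v| .
\]
Integration by parts gives $Dg_j(v)=E_y[F(X,v)\zeta^{\mathsf T}]$. Applying Cauchy--Schwarz to each row, we obtain
\[
\|Dg_j(v)\|_F^2\le\tfrac7{6t_j}E_y|F(X,v)|^2\le b^2|v|^2 .
\]
For the mean, let $\HH^r$ be the convolution of $\HH$ with $\mathcal N(0,rI_d)$. The heat equation gives $\int g(x,v)\gamma(dv)=\frac14\int_0^{s^2}\operatorname{div}\HH^r(x)\,dr$. Hence
\[
|\gamma(g_j)|=\Big|\frac14\int_0^{s^2}E_y[\HH^r(X)\zeta]\,dr\Big|\le\frac{Lh^2}4E_y|\zeta|\le b\sqrt d .
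\]
This proves the claim. In the notation of Lemma~\ref{lem:gauss}, \eqref{eq:ab} gives $\Lambda=1/(16Lh)$ and $\sigma^2=10\eta_0^2/t_j$.

\emph{Step 2: one scale.} Let $\delta=\beta/(26(J+1))$. We have $J+1\le3(1+\log N)$. Also $(Lh(1+\log N))^3\le\eta$, because $L^2h(1+\log N)^2\le1$. So for small $\eta$,
\begin{equation}\label{eq:delta}
\delta\ge64Lh,\qquad\delta\ge9\eta_0 .
\end{equation}
Fix $j<J$. Given $Y_{j+1}$, draw $X'$ from the conditional law of $X$, independently of $(X,Y_j,\xi)$. Abbreviate $f=f(X,\xi)$, $f'=f(X',\xi)$ and $\psi_j=\psi_j(\xi)$. Since $X\to Y_j\to Y_{j+1}$ is a Markov chain, $E[\psi_j\mid Y_{j+1},\xi]=\psi_{j+1}$. Therefore
\[
E[f^2(\psi_j-\psi_{j+1})]=E[(f^2-f'^2)\psi_j].
\]
Young's inequality and the bound $|f-f'|\le f+f'$ together give
\[
|f^2-f'^2|\,|\psi_j|\le\frac\delta{t_j}(f-f')^2+2\delta(f^2+f'^2)\min\Big\{\frac{t_j\psi_j^2}{\delta^2},\frac{|\psi_j|}\delta\Big\}.
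\]
By \eqref{eq:post}, the law of $X$ given $Y_{j+1}$ has Poincar\'e constant at most $6t_{j+1}/5$. Thus $E(f-f')^2\le5t_j\mathcal E(f)$. For the second term, condition on $(X,X',Y_j)$ and apply \eqref{eq:DV} in $\xi$. By \eqref{eq:delta}, Lemma~\ref{lem:gauss}(ii) applies with $\alpha^2=t_j/\delta^2$, and it bounds the logarithm in \eqref{eq:DV} by $C\eta_0^2/\delta^2$. Both $X$ and $X'$ have law $\mu$, so
\[
\big|E[f^2(\psi_j-\psi_{j+1})]\big|\le13\delta\,\mathcal E(f)+C\delta^{-1}\eta_0^2\|f\|_2^2 .
\]

\emph{Step 3: summation.} The same bound holds for $|E[f^2\psi_J]|$, by \eqref{eq:DV} with $\phi=\pm\psi_J/\delta$ and Lemma~\ref{lem:gauss}(i). Adding the $J+1$ terms gives
\[
|\Pi(f^2\psi)|\le\tfrac\beta2\mathcal E(f)+C(J+1)^2\eta_0^2\|f\|_2^2\le\tfrac\beta2\mathcal E(f)+C\eta^2\|f\|_2^2.\qedhere
\]
\end{proof}

\subsection{From the form bound to envelopes}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
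For a bounded Lipschitz function $\phi$ on $\R^{2d}$, let
\[
Q_t\phi(z)=\sup_{z'}\{\phi(z')-|z-z'|^2/(2t)\},\qquad Q_0\phi=\phi .
\]
The operators $Q_t$ form a semigroup. The function $(t,z)\mapsto Q_t\phi(z)$ is bounded and Lipschitz, and $\partial_tQ_t\phi=\frac12|\nabla Q_t\phi|^2$ almost everywhere \cite[Section 3.3]{Ev}. Moreover $\operatorname{Lip}(\Psi_s)\le(1+s)(1+Ls/2)^2\le e^{7s/6}$. So $\Psi_s$ for $s\le h$, and $\Psi_h^n$ for $n\le N$, have squared Lipschitz constants at most $11$.

Define $f_s>0$ by $f_s^2=\exp\big((Q_{6\beta(h-s)}\phi)\circ\Psi_s\big)$. The map $(s,z)\mapsto(s,\Psi_s(z))$ is a $C^1$ diffeomorphism, so the chain rule applies almost everywhere. It gives
\[
\partial_sf_s^2=\mathcal X_s\cdot\nabla(f_s^2)-3\beta f_s^2\,|\nabla Q_{6\beta(h-s)}\phi|^2\circ\Psi_s\le\mathcal X_s\cdot\nabla(f_s^2)-\tfrac{12}{11}\beta|\nabla f_s|^2 .
\]
This derivative grows at most linearly in $z$, so we may differentiate under the integral. Lemma~\ref{lem:form} gives $\frac d{ds}\|f_s\|_2^2\le C\eta^2\|f_s\|_2^2$ for almost every $s$. Hence
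\[
\Pi(e^{\phi\circ\Psi_h})\le e^{C\eta^2h}\,\Pi(e^{Q_{6\beta h}\phi}).
\]
The Lipschitz bound also gives $Q_t(\phi\circ\Psi_h^n)\le(Q_{11t}\phi)\circ\Psi_h^n$. Iterating $N$ times, we find
\[
\Pi(e^{\phi\circ\Psi_h^N})\le e^{C\eta^2}\Pi(e^{Q_{66\beta}\phi})\le e^{C\eta^2}\Pi(e^{Q_{1/400}\phi}).
\]
Now take $\phi(x,v)=\log(\mathsf M_{200}u(x)+\iota)$ with $\iota>0$. The left side is at least $\mu(\tp u)$, and $e^{Q_{1/400}\phi}\le\mathsf M_{100}u+\iota$. Let $\iota\downarrow0$.
\end{proof}

\section{Proof of the Lower Bound for Radial $U$}\label{sec:lower}

It suffices to prove Theorem~\ref{thm:lower} with $\|D^kU\|\le C$, $C_\mu\le C\kappa$ and $T\le T_0$, for a small universal $T_0$. Indeed, replacing $U$ by $U(\sigma\,\cdot)$ for a small universal $\sigma$, and rescaling $\kappa$, $h$ and $T$ accordingly, only changes $c_1$. Put
\[
n=d-1,\qquad r_0=\sqrt n,\qquad\epsilon=h^2r_0,\qquad w=\kappa\epsilon .
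\]
We write $o(1)$ for quantities that tend to zero uniformly as $c_1\to0$. By hypothesis, $w/r_0$, $\epsilon/w$ and $1/(\epsilon w)$ are $o(1)$. Hence so are $h$, $1/w$ and $1/(\epsilon r_0)$.

The idea is that Verlet adds an outward drift of about $\epsilon/4$ to the radial motion. We choose a restoring force that exceeds this drift on one shell and falls below it on a larger shell.

\subsection{The potential}

Fix a smooth function $\ell$ on $[0,\infty)$ with $s/100\le\ell(s)\le s$, such that $\ell=1$ on $[2,5]$, $\ell=1/10$ on $[6,9]$, and $\ell(s)=s$ for large $s$. Let $F_0(r)=(r^2-n)/2-n\log(r/r_0)$. Define $F\in C^1$ by
\[
F=F_0\ \text{ on }(0,r_0],\qquad F'(r)=\epsilon\,\ell\big((r-r_0)/w\big)\ \text{ for }r>r_0 .
\]
For $r\ge r_0$ we then have
\begin{equation}\label{eq:F}
\frac{r-r_0}{100\kappa}\le F'(r)\le\frac{r-r_0}\kappa,\qquad r-r_0\le F_0'(r)\le2(r-r_0).
\end{equation}
The function $u_0(r)=F(r)+n\log(r/r_0)+n/2$ equals $r^2/2$ on $[0,r_0]$. Take a fixed smooth cutoff $\chi$ with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$, and set
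\[
u(r)=u_0(r)+\chi(r-r_0)\big(r^2/2-u_0(r)\big),\qquad U(x)=u(|x|).
\]
The difference $u-u_0$ is supported in $[r_0,r_0+1]$, where it is $O(1)$ together with its first four derivatives. The function $u$ is smooth and increasing. For $k=2,3,4$, the bound
\begin{equation}\label{eq:Dk}
\|D^kU(x)\|\le C\sum_{j=1}^k|u^{(j)}(|x|)|\,|x|^{j-k}
\end{equation}
on $|x|\ge r_0$ shows that $\sup\|D^kU\|\le C$.

\begin{lem}
The measure $\mu\propto e^{-U}$ satisfies (LS) with $C_\mu\le C\kappa$.
\end{lem}

\begin{proof}
By the Holley--Stroock perturbation lemma \cite{BaGL}, we may replace $u$ by $u_0$. The radial densities of $\gamma$ and $\mu$ are then proportional to $e^{-F_0}$ and $e^{-F}$. The increasing map $S$ that transports the first to the second satisfies
\begin{equation}\label{eq:S}
\int_{S(r)}^\infty e^{-F}=Z\int_r^\infty e^{-F_0},\qquad S'=Ze^{F(S)-F_0},\qquad Z=\frac{\int_0^\infty e^{-F}}{\int_0^\infty e^{-F_0}} .
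\end{equation}
By \eqref{eq:F}, $Z\le15\sqrt\kappa$. Also $F_0-F$ is nondecreasing, so $S(r)\ge r$.

Suppose that $S'(r)>200\sqrt\kappa$ at some $r$. Then $F(S(r))>F_0(r)$. Since $F_0$ decreases on $(0,r_0]$, this forces $S(r)>r_0$. By \eqref{eq:F} it also gives $S(r)-r_0\ge\sqrt\kappa\,(r-r_0)_+$. Therefore
\[
(\log S')'(r)=F'(S(r))S'(r)-F_0'(r)>\frac{2(S(r)-r_0)}{\sqrt\kappa}-2(r-r_0)_+\ge0 .
\]
So $S'>200\sqrt\kappa$ on all of $[r,\infty)$. For large $r$, the left side of the first identity in \eqref{eq:S} is then at most $e^{-100r^2}$, while the right side is at least $e^{-r^2}$. This is a contradiction.

Hence $S'\le200\sqrt\kappa$. As $S(0)=0$, the map $x\mapsto S(|x|)x/|x|$ is $200\sqrt\kappa$-Lipschitz. It sends $\gamma$ to $\mu$, and so transfers the Gaussian log-Sobolev inequality.
\end{proof}

\subsection{The radial drift}

By rotational symmetry, one transition from radius $r$ leads to the radius
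\[
r'=|\tq(re_1,\ ae_1+be_2)|,\qquad a=\xi_1,\quad b=|(\xi_2,\dots,\xi_d)| .
\]
The vector $\bar\zeta=(a,b-Eb)$ is a centered $1$-Lipschitz function of $\xi$. The Gaussian Poincar\'e inequality gives $E|\bar\zeta|^2\le2$ and $|Eb-r_0|\le1/r_0$. Call the transition \emph{good} if $|\bar\zeta|\le w/2$. By \eqref{eq:AMS} with $t=1/4$, this fails with probability at most $e^{1-w^2/16}$.

\begin{lem}\label{lem:drift}
Let $s=(r-r_0)/w$, $s'=(r'-r_0)/w$ and $\lambda=\epsilon/200$. If $T_0$ and $c_1$ are small enough, then:
\begin{itemize}
\item[(i)] $|s'-s|\le(|s|+1)/10$ in every good transition;
\item[(ii)] $E[e^{\lambda(r'-r)};\,\mathrm{good}]\le1$ for $s\in[2,5]$, and $E[e^{-\lambda(r'-r)};\,\mathrm{good}]\le1$ for $s\in[6,9]$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Omega^2=u'(r)/r$ and $\cos\vartheta=1-h^2\Omega^2/2$, with $\vartheta\in(0,\pi)$. The points $q_k=r(e_1\cos k\vartheta+e_2\sin k\vartheta)$ solve the Verlet recursion $q_{k+1}-2q_k+q_{k-1}=-h^2\nabla U(q_k)$. This circular orbit has initial velocity $b_*e_2$, where
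\[
b_*^2=ru'(r)\big(1-h^2\Omega^2/4\big).
\]
Put $\Delta=Eb-b_*$. The initial velocity of the chain differs from that of the circular orbit by $\zeta=\bar\zeta+(0,\Delta)$.

(i) For $r\le r_0$ we have $ru'=r^2$. For $r\in[r_0,r_0+1]$ we have $ru'=n+O(r_0)$. For larger $r$ we have $n\le ru'=n+rF'\le r^2$. In each case $|\Delta|\le|r-r_0|+C(1+\epsilon)$. So $|\zeta|\le|r-r_0|+w$ in a good transition. Lemma~\ref{lem:apriori} gives $|r'-r|\le\frac{12}{11}T|\zeta|$, which proves (i) if $T_0\le1/11$.

(ii) For $s\in[2,9]$ we have $r=r_0(1+o(1))$ and $\Omega=1+o(1)$. Thus
\[
b_*^2=n\Big(1+h^2\big(\ell(s)-\tfrac14+o(1)\big)\Big),\qquad\Delta=\frac\epsilon2\Big(\frac14-\ell(s)+o(1)\Big).
\]
Let $\varsigma=1$ for $s\in[2,5]$ and $\varsigma=-1$ for $s\in[6,9]$. Then $\varsigma\Delta\le-\epsilon/15$ and $|\Delta|\le\epsilon$.

In a good transition $|\zeta|\le w$. So for all initial velocities between $b_*e_2$ and $ae_1+be_2$, the trajectory stays within $w/10$ of the circular orbit. There \eqref{eq:Dk} gives $\|D^3U\|\le C\tau$, where $\tau=1/r_0+\epsilon/w^2$. Both $\tau/\epsilon$ and $\tau\epsilon$ are $o(1)$. The Hessian of the Euclidean norm is at most $1/r_0$ in this region. Taylor's formula and Lemma~\ref{lem:apriori} therefore give
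\[
|r'-r-\alpha\cdot\zeta|\le C\tau T^2|\zeta|^2,\qquad\alpha_i=r^{-1}q_N\cdot D_v\tq(re_1,b_*e_2)e_i\quad(i=1,2).
\]
By the same lemma, $|\alpha|\le2T$ and $\alpha_2=T\sin(N\vartheta)+O(T^3)$. Since $N\vartheta=T(1+o(1))$, we have $\alpha_2\ge T^2/2$ for small $T_0$. Hence, in a good transition,
\[
\varsigma(r'-r)\le\varsigma\,\alpha\cdot\bar\zeta-T^2\epsilon/30+C\tau T^2(|\bar\zeta|^2+\epsilon^2).
\]
Use Cauchy--Schwarz, Gaussian concentration for $\alpha\cdot\bar\zeta$, and \eqref{eq:AMS} for $|\bar\zeta|$, which applies because $\lambda\tau=o(1)$. We obtain
\[
\log E[e^{\lambda\varsigma(r'-r)};\,\mathrm{good}]\le\lambda T^2\big(4\lambda-\epsilon/30+C\tau(1+\epsilon^2)\big)=\lambda T^2\epsilon\big(\tfrac1{50}-\tfrac1{30}+o(1)\big)\le0.\qedhere
\]
\end{proof}

\subsection{Exit times}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (i) was shown above. Choose $|x|=r_0+2w$ and $|y|=r_0+9w$, and let $s_k$ be the value of $s$ after $k$ transitions.

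Start the chain at $x$. Kill it at the first transition that is not good, and stop it when $s_k>5$. Consider $e^{\lambda ws_k}$, set to zero after killing. If $s_k\in[2,5]$, its conditional mean does not increase, by Lemma~\ref{lem:drift}(ii). If $s_k<2$, its next value is at most $e^{3\lambda w}$, by Lemma~\ref{lem:drift}(i). So its mean at time $m$ is at most $(m+1)e^{3\lambda w}$. By Markov's inequality and $w\ge\epsilon$, the original chain satisfies
\[
P_x(s_m>5)\le(m+1)e^{-2\lambda w}+me^{1-w^2/16}\le4(m+1)e^{-\epsilon w/100}.
\]
For the chain started at $y$, use $e^{-\lambda ws_k}$ and stop when $s_k<6$. A good transition from $s>9$ ends at $s'\ge8$, so the same bound holds for $P_y(s_m<6)$. Since $\epsilon w=\kappa h^4(d-1)$, we conclude that
\[
\TV(\delta_x\tp^m,\delta_y\tp^m)\ge1-8(m+1)\exp\big(-\kappa h^4(d-1)/100\big).
\]
For small $c_1$, this is at least $3/4$ whenever $m\le\exp(c_1\kappa h^4d)$.
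\end{proof}

\end{document}
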